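\documentclass[runningheads,envcountsame,orivec]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,stmaryrd}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\Bel}{Bel}
\DeclareMathOperator{\Th}{Th}
\newcommand{\Mod}[1]{\llbracket #1\rrbracket}
\newcommand{\rev}{\circledast}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ES}{\mathcal{E}}
\newcommand{\LL}{\mathcal{L}}

\begin{document}
\title{A Short Proof of the Semantic Characterization of
Extended Credibility-Limited Revision}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof for Extended Credibility-Limited Revision}
\institute{}
\maketitle

\begin{abstract}
Sauerwald characterized extended credibility-limited revision, over a finite
propositional signature, by total preorders on sets of credible worlds. We give
a short, self-contained proof of this theorem, for arbitrary epistemic spaces
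and with inconsistent belief sets and inputs allowed. Starting from the set of
all worlds, we repeatedly remove the worlds that the operator selects. The
removed worlds are the credible ones, and the order of removal is the preorder.
Verifying this construction takes a single application of the trichotomy
postulate.
\end{abstract}

\section{Introduction}
In the revision theory of Alchourr\'on, G\"ardenfors and Makinson~\cite{AGM}
(AGM), an agent accepts every input. Hansson, Ferm\'e, Cantwell and
Falappa~\cite{HFCF} introduced credibility-limited revision, which lets the
agent ignore some inputs. Booth, Ferm\'e, Konieczny and Pino
P\'erez~\cite{BFKP} carried it over to the epistemic states of Darwiche and
Pearl~\cite{DP}, assuming consistent beliefs. Sauerwald~\cite{S} removed this
assumption in the framework of epistemic spaces~\cite{SKP}. His main
theorem~\cite[Thm.~13]{S} says that seven postulates describe exactly those
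operators that come from a faithful total preorder on a set of credible worlds,
together with a flag for inconsistent input.

The proof in~\cite[App.~A]{S} extends that of Booth et al., and we know of no
simpler one in the literature. In the tradition of Katsuno and
Mendelzon~\cite{KM}, it starts from small inputs: formulas with one model
determine the credible worlds, and formulas with two models determine the
order. It must then show that this relation is total, that it is transitive,
and that it predicts the result for all larger inputs. These steps take nested
case distinctions and ten appeals to the trichotomy postulate.

We start from the largest input instead, and remove selected worlds until
nothing more is removed. This has three effects on the proof:
\begin{itemize}
\item {[Order]} Worlds are compared by the round in which they are removed, so
totality and transitivity need no argument.
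\item {[Credible Inputs]} All inputs with a credible model are covered by one
short lemma, which contains the only application of trichotomy.
\item {[Inconsistency]} All other inputs are covered by one chain of
implications about the set of worlds that is left over. The same chain
determines the flag and proves the condition imposed on it.
\end{itemize}
Sections~\ref{sec:background} and~\ref{sec:ecl} contain the definitions.
Section~\ref{sec:observations} restates the postulates for sets of worlds and
proves the lemma. Section~\ref{sec:characterization} proves both directions of
the theorem. Section~\ref{sec:example} gives an example and two by-products,
and Section~\ref{sec:conclusion} concludes.

No cited result is used in the proofs, but two of the ideas are borrowed.
First, the conclusion of our lemma is Arrow's choice axiom~\cite{Arrow}, the
semantic form of the supplementary AGM postulates. Its equivalence with
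trichotomy is classical for operators that satisfy the basic AGM
postulates~\cite{G}; we need it without success and consistency. Second,
ranking alternatives by repeatedly removing the chosen ones is familiar from
choice theory, where Horan and Sprumont~\cite{HS} study it as the sequential
solution. The closest construction we know in belief change is due to Booth and
Varzinczak~\cite[Sect.~4.2]{BV}. They build nested sets of worlds inductively
to obtain a biorder from an operator that satisfies success, assuming
consistent prior beliefs. Our contribution is to apply removal directly to an
operator that may reject its input or return inconsistent beliefs, and to read
off both the credibility limit and the flag from the set at which removal
stops.

\section{Background}\label{sec:background}
Throughout, $\LL$ is the propositional language, including $\top$ and $\bot$,
over a finite non-empty signature, and $\Omega$ is its finite set of
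interpretations, or \emph{worlds}. We write $\Mod{\alpha}$ and $\Mod{X}$ for
the models of a formula $\alpha$ and of a set of formulas $X$. Either is
\emph{consistent} if it has a model. Every subset of $\Omega$ has the form
$\Mod{\alpha}$. A \emph{belief set} is a deductively closed subset of $\LL$,
and $X+\alpha$ is the deductive closure of $X\cup\{\alpha\}$. The map
$X\mapsto\Mod{X}$ is a bijection from belief sets to subsets of $\Omega$, with
inverse $\Th(A)=\{\alpha\mid A\subseteq\Mod{\alpha}\}$. For belief sets $X,Y$
we have
\begin{equation}\label{eq:dictionary}
\begin{gathered}
\alpha\in X\iff\Mod{X}\subseteq\Mod{\alpha},\\
\Mod{X+\alpha}=\Mod{X}\cap\Mod{\alpha},\qquad
\Mod{X\cap Y}=\Mod{X}\cup\Mod{Y}.
\end{gathered}
\end{equation}
A set \emph{meets} another if their intersection is non-empty, and
\emph{misses} it otherwise.

A \emph{total preorder} on $C\subseteq\Omega$ is a total and transitive
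relation $\preceq$ on $C$. Its strict part is $\prec$ and its symmetric part is
$\simeq$. For $A\subseteq\Omega$ we put
\[
\min(A,\preceq)=\{\omega\in A\cap C\mid
\omega\preceq\omega'\text{ for all }\omega'\in A\cap C\}.
\]
By finiteness, this set is non-empty whenever $A$ meets $C$.\footnote{Since
$\preceq$ is a relation on $C$, only worlds of $C$ are compared, both here and
in (CLFA2) below. This restriction is left implicit in the definitions
of~\cite{S} and is used in the proof given there.}

\section{Background on Extended Credibility-Limited Revision}\label{sec:ecl}
The notions in this section are those of~\cite{S}. An \emph{epistemic space}
$\EE=\langle\ES,\Bel\rangle$ consists of a non-empty set $\ES$ of
\emph{epistemic states} and a map giving each state $\Psi$ a belief set
$\Bel(\Psi)$, which may be inconsistent. We abbreviate $\Mod{\Bel(\Psi)}$ to
$\Mod{\Psi}$. A \emph{belief change operator for $\EE$} is any map
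$\rev:\ES\times\LL\to\ES$.

\begin{definition}
An \emph{extended credibility-limited revision operator for $\EE$} is a belief
change operator $\rev$ such that, for all $\Psi\in\ES$ and
$\alpha,\beta\in\LL$:
\begin{description}
\item[\normalfont(ECL1)] $\alpha\in\Bel(\Psi\rev\alpha)$ or
$\Bel(\Psi\rev\alpha)=\Bel(\Psi)$.
\item[\normalfont(ECL2)] If $\Bel(\Psi)+\alpha$ is consistent, it equals
$\Bel(\Psi\rev\alpha)$.
\item[\normalfont(ECL3)] If $\Bel(\Psi\rev\alpha)$ is inconsistent, so is
$\Bel(\Psi)$ or $\alpha$.
\item[\normalfont(ECL4)] If $\alpha\models\beta$ and $\Bel(\Psi\rev\alpha)$ is
consistent, so is $\Bel(\Psi\rev\beta)$.
\item[\normalfont(ECL5)] $\alpha\equiv\beta$ implies
$\Bel(\Psi\rev\alpha)=\Bel(\Psi\rev\beta)$.
\item[\normalfont(ECL6)] $\alpha\models\beta$ and
$\alpha\in\Bel(\Psi\rev\alpha)$ imply $\beta\in\Bel(\Psi\rev\beta)$.
\item[\normalfont(ECL7)] $\Bel(\Psi\rev(\alpha\lor\beta))$ is one of
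$\Bel(\Psi\rev\alpha)$, $\Bel(\Psi\rev\beta)$ and
$\Bel(\Psi\rev\alpha)\cap\Bel(\Psi\rev\beta)$.
\end{description}
\end{definition}
The last postulate is called \emph{trichotomy}. The semantic side of the
theorem uses the following structures.

\begin{definition}
A \emph{credibility-limited assignment for $\EE$} maps each state $\Psi$ to a
triple $(\preceq_\Psi,C_\Psi,b_\Psi)$. It consists of a set $C_\Psi$ of
\emph{credible worlds} with $\Mod{\Psi}\subseteq C_\Psi\subseteq\Omega$, a
total preorder $\preceq_\Psi$ on $C_\Psi$, and a flag $b_\Psi\in\{\top,\bot\}$,
subject to:
\begin{description}
\item[\normalfont(CLA$_\bot$)] $b_\Psi=\bot$ implies $C_\Psi=\Omega$.
\end{description}
The assignment is \emph{faithful} if, for every $\Psi$:
\begin{description}
\item[\normalfont(CLFA1)] $\omega\simeq_\Psi\omega'$ for all
$\omega,\omega'\in\Mod{\Psi}$.
\item[\normalfont(CLFA2)] $\omega\prec_\Psi\omega'$ for all
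$\omega\in\Mod{\Psi}$ and $\omega'\in C_\Psi\setminus\Mod{\Psi}$.
\end{description}
It is \emph{revision-compatible} with $\rev$ if, for all $\Psi$ and $\alpha$,
\begin{equation}\tag{RC}\label{eq:rc}
\Mod{\Psi\rev\alpha}=
\begin{cases}
\min(\Mod{\alpha},\preceq_\Psi)
  &\text{if }\Mod{\alpha}\cap C_\Psi\neq\emptyset,\\
\emptyset &\text{if }\Mod{\alpha}=\emptyset\text{ and }b_\Psi=\bot,\\
\Mod{\Psi} &\text{otherwise.}
\end{cases}
\end{equation}
\end{definition}

\section{Observations on the Postulates}\label{sec:observations}
Each condition in Section~\ref{sec:ecl} concerns one prior state at a time. So
we fix $\Psi$, write $K=\Mod{\Psi}$, and drop the index $\Psi$. Postulate
(ECL5) says precisely that
\[
f(\Mod{\alpha})=\Mod{\Psi\rev\alpha}
\]
defines a function $f:2^\Omega\to2^\Omega$. By~\eqref{eq:dictionary}, the other
six postulates then become the following statements about all
$A,B\subseteq\Omega$, where (S$i$) translates (ECL$i$):
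\begin{description}
\item[\normalfont(S1)] $f(A)\subseteq A$ or $f(A)=K$.
\item[\normalfont(S2)] If $A$ meets $K$, then $f(A)=A\cap K$.
\item[\normalfont(S3)] If $f(A)=\emptyset$, then $K=\emptyset$ or
$A=\emptyset$.
\item[\normalfont(S4)] If $A\subseteq B$ and $f(A)\neq\emptyset$, then
$f(B)\neq\emptyset$.
\item[\normalfont(S6)] If $A\subseteq B$ and $f(A)\subseteq A$, then
$f(B)\subseteq B$.
\item[\normalfont(S7)] $f(A\cup B)$ is one of $f(A)$, $f(B)$ and
$f(A)\cup f(B)$.
\end{description}
Although $f(A)$ may be empty or lie outside $A$, Arrow's axiom still holds.

\begin{lemma}\label{lem:arrow}
Let $f$ satisfy \textup{(S1)}, \textup{(S2)} and \textup{(S7)}. If
$A\subseteq B$ and $A$ meets $f(B)$, then $f(A)=A\cap f(B)$.
\end{lemma}
\begin{proof}
If $A$ meets $K$, then so does $B$, and both sides equal $A\cap K$ by (S2).
Suppose that $A$ misses $K$. Then $A$ misses $f(B\setminus A)$ by (S1). So
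(S7), applied to $A$ and $B\setminus A$, shows that the non-empty set
$A\cap f(B)$ equals $A\cap f(A)$. In particular $f(A)$ meets $A$, hence
$f(A)\neq K$. By (S1), $A\cap f(A)=f(A)$. \qed
\end{proof}

\section{Semantic Characterization}\label{sec:characterization}
\begin{theorem}[Sauerwald~\cite{S}]\label{thm:main}
Over a finite signature, the following are equivalent for every epistemic space
$\EE$ and every belief change operator $\rev$ for $\EE$:
\begin{enumerate}
\item[\textup{(i)}] $\rev$ is an extended credibility-limited revision operator
for $\EE$.
\item[\textup{(ii)}] Some faithful credibility-limited assignment for $\EE$ is
revision-compatible with~$\rev$.
\end{enumerate}
\end{theorem}
\begin{proof}
Both statements imply (ECL5); for (ii), the right side of~\eqref{eq:rc} depends
on $\alpha$ only through $\Mod{\alpha}$. We may therefore fix a state and work
with $K$ and $f$.

\medskip\noindent\textbf{(i)\,$\Rightarrow$\,(ii).} Define
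\[
R_0=\Omega,\qquad R_{i+1}=R_i\setminus f(R_i).
\]
As $\Omega$ is finite, there is a least $n$ with $R_{n+1}=R_n$. Put $N=R_n$, so
that $f(N)$ misses $N$. The \emph{layers} $L_i=R_i\cap f(R_i)$ for $0\le i<n$
partition $C=\Omega\setminus N$. For $\omega\in L_i$ and $\omega'\in L_j$, let
$\omega\preceq\omega'$ mean $i\le j$. This is a total preorder on $C$.

\smallskip\noindent\emph{Faithfulness.} If $K\neq\emptyset$, then $f(\Omega)=K$
by (S2), so $K$ is the lowest layer. This gives $K\subseteq C$, (CLFA1) and
(CLFA2). If $K=\emptyset$, all three are vacuous.

\smallskip\noindent\emph{Inputs that meet $C$.} Let $A$ meet $C$, and let $L_i$
be the lowest layer that it meets. Then $A\subseteq R_i$ and $A$ meets
$f(R_i)$. Lemma~\ref{lem:arrow} gives the value required by~\eqref{eq:rc}:
\[
f(A)=A\cap f(R_i)=A\cap L_i=\min(A,\preceq).
\]

\noindent\emph{Inputs that miss $C$.} These are the subsets of $N$. If $f$ maps
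all of them to $K$, then \eqref{eq:rc} and (CLA$_\bot$) hold with $b=\top$.
Otherwise, take $A\subseteq N$ with $f(A)\neq K$. Then $f(A)\subseteq A$ by
(S1), so $f(N)\subseteq N$ by (S6). Since $f(N)$ misses $N$, we get
$f(N)=\emptyset$, and so $f(A)=\emptyset$ by (S4). Thus $K\neq\emptyset$, and
(S3) applied to $N$ gives $N=\emptyset$. Hence $C=\Omega$, the only input that
misses $C$ is $A=\emptyset$, and $f(\emptyset)=\emptyset$. So \eqref{eq:rc} and
(CLA$_\bot$) hold with $b=\bot$.

\medskip\noindent\textbf{(ii)\,$\Rightarrow$\,(i).} The three cases
of~\eqref{eq:rc} give $\emptyset\neq f(A)\subseteq A$, $f(A)=A=\emptyset$ and
$f(A)=K$, respectively. In each case (S1) and (S3) hold. If $A$ meets $K$, then
it meets $C$, and $\min(A,\preceq)=A\cap K$ by faithfulness; this is (S2). For
the rest, note that
\begin{equation}\label{eq:constant}
f\text{ is constant on the sets that miss }C.
\end{equation}
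Indeed, its value there is $K$ if $b=\top$, and by (CLA$_\bot$) only
$\emptyset$ misses $C$ if $b=\bot$.

\smallskip\noindent\emph{(S4) and (S6).} Let $A\subseteq B$. If $B$ meets $C$,
then $\emptyset\neq f(B)\subseteq B$. If not, then $f(B)=f(A)$
by~\eqref{eq:constant}. Either way both implications hold.

\smallskip\noindent\emph{(S7).} If $A\cup B$ misses $C$, then $f(A\cup B)=f(A)$
by~\eqref{eq:constant}. Otherwise $M=f(A\cup B)=\min(A\cup B,\preceq)$ is
non-empty. If $A$ contains some $\mu\in M$, then
$f(A)=\{\omega\in A\cap C\mid\omega\preceq\mu\}=A\cap M$, and likewise for $B$.
Now (S7) follows from $M=(A\cap M)\cup(B\cap M)$ by dropping the empty term, if
there is one. \qed
\end{proof}

\section{Example and Properties}\label{sec:example}
The construction runs in the same way whether or not the prior beliefs are
consistent. Note that it sets $b=\top$ exactly when $f(N)=K$, because in the
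case $b=\bot$ we found $f(N)=\emptyset\neq K$.

\begin{example}
Let the signature be $\{p,q\}$, and let $\rev$ be an extended
credibility-limited revision operator. Suppose that, for a state with
$K=\{pq\}$, the successive rounds give
\[
f(\Omega)=\{pq\},\qquad
f(\{p\bar q,\bar pq,\bar p\bar q\})=\{p\bar q,\bar pq\},\qquad
f(\{\bar p\bar q\})=\{pq\}.
\]
The third round removes nothing. So $\bar p\bar q$ is the only world that is
not credible, the order is $pq\prec p\bar q\simeq\bar pq$, and $b=\top$.
Suppose that, for another state with $K=\emptyset$, the rounds give
$f(\Omega)=\Mod{p}$ and $f(\Mod{\neg p})=\emptyset$. Then $C=\Mod{p}$ is a
single layer and $b=\top$. From this state, the agent regains consistency
exactly when the input is consistent with $p$.
\end{example}

Two further facts can be read off from the proof.

\begin{proposition}
Over a finite signature, let $\rev$ be a belief change operator that satisfies
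\textup{(ECL1)--(ECL6)}.
\begin{enumerate}
\item[\textup{(a)}] If \textup{(ECL7)} holds whenever $\alpha\land\beta$ is
inconsistent, then it holds for all $\alpha,\beta$.
\item[\textup{(b)}] If \textup{(ECL7)} holds, then, given $\Bel(\Psi)$, at most
$|\Omega|+1$ adaptively chosen revisions of $\Psi$ determine
$\Bel(\Psi\rev\alpha)$ for every $\alpha$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) The proof of (i)\,$\Rightarrow$\,(ii) uses (S7) only in
Lemma~\ref{lem:arrow}, for the disjoint sets $A$ and $B\setminus A$. So the
restricted postulate yields (ii), and (ii) yields (ECL7).

(b) The layers are non-empty, so $n\le|\Omega|$. Together with $K$, the values
$f(R_0),\dots,f(R_n)$ determine $\preceq$, $C$ and $b$, and hence all of $f$
by~\eqref{eq:rc}. \qed
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We proved Sauerwald's characterization under its original hypotheses by
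removing selected worlds in rounds. The rounds supply the preorder, Arrow's
axiom handles the inputs that meet a layer, and the remaining set $N$ handles
all other inputs. In the direction from postulates to assignments, each of
(ECL3), (ECL4), (ECL6) and (ECL7) is applied exactly once.

A related use of sets of worlds in place of formulas appears in the framework
of Grimaldi, Martinez and Rodriguez~\cite{GMR}. They link credibility-limited
revision to revision by intersecting the output with the
input~\cite[Thm.~2.22]{GMR}. Our layers $R_i\cap f(R_i)$ are intersections of
the same kind, taken along a single decreasing chain of inputs.

\end{document}
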